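\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The optimal order of subsampled Inexact Newton methods with a fixed Hessian sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study methods that minimize a strongly convex average of $N$ functions on $\R^n$ using one full gradient and $D<N$ component Hessians per iteration. Let $p\in(1,2)$ solve $p^{-1}+\sum_{j\ge1}p^{-\lceil jN/D\rceil}=1$. For every $D\ge1$ we give a globally convergent Inexact Newton method that reduces the error at iteration $k$ by a factor $\exp(-\gamma p^k)$, with $\gamma>0$, on every run and hence in the mean square. The superlinear convergence theorem of Bellavia, Kreji\'c and Krklec Jerinki\'c needs stronger assumptions and a sample that grows to $N$. We then prove that the order $p$ is optimal whenever $n>\lceil N/D\rceil$, among all randomized methods with unlimited memory. Evaluating the Hessians at the iterates forces a lower order, as does uniform sampling on large problems. In the limit of large dimension, infinite differentiability does not raise the optimal order.
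\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_N$ be smooth functions with a strongly convex average, and let $x^*$ solve
\be\label{problem}
\min_{x\in\R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x).
\ee
Subsampled Newton methods save work by evaluating only some of the matrices $\nabla^2f_i$ at each iteration. We ask how fast such a method can converge if it evaluates a fixed number $D<N$ of them.

Bellavia, Kreji\'c and Krklec Jerinki\'c \cite{BKK} analysed an Inexact Newton (IN) method, called GIN-R. It combines uniform Hessian sampling, Conjugate Gradients (CG), a nonmonotone line search and adaptive forcing terms. Their main result \cite[Theorem 3.2]{BKK} assumes that every $f_i$ is strongly convex and that the full gradient is eventually used. For large $k$ it gives
\be\label{old}
E\|x^{k+1}-x^*\|^2\le (V_1\tau^{2k}+V_2\alpha_k)\,E\|x^k-x^*\|^2,
\ee
where $\tau<1$ and $\alpha_k$ bounds the probability of a poor sample. The sample size prescribed for (\ref{old}) reaches $N$ after finitely many iterations \cite[Lemmas 3.1 and 3.2]{BKK}. For GIN-R this is unavoidable. If $n=1$, $f_1=x^2$ and $f_i=x^2/2$ for $i>1$, then no proper subsample has the curvature of $f$, and steps with proper subsamples converge at best linearly.

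We show that any fixed $D\ge1$ allows a much smaller factor than (\ref{old}), and we find the best possible rate. It is governed by the root $p\in(1,2)$ of
\be\label{root}
\frac1p+\sum_{j=1}^\infty p^{-\lceil jN/D\rceil}=1 .
\ee
For example, $p\approx1.46$ if $D=0.3N$, and $p=2\cos(\pi/7)\approx1.80$ if $D=N/2$.

Our method keeps the line search, the inner solver and the forcing terms of \cite{BKK}. It stores the component Hessians and refreshes them cyclically, each at the latest prediction of $x^*$. With no convexity assumption on the individual $f_i$, and from any starting point, it satisfies
\be\label{new}
E\|x^{k+1}-x^*\|^2\le \exp\big(-2(p-1)p^{k-k_0}\big)\,E\|x^k-x^*\|^2,\qquad k\ge k_0 .
\ee

The larger part of the paper proves that this is optimal. Let $n>\lceil N/D\rceil$. For every randomized method with sample size $D$ there is a fixed problem, satisfying the assumptions of \cite{BKK}, on which $E\|x^k-x^*\|^2\ge\exp(-Cp^k)$ for all $k$. The method may choose its points and indices adaptively and may keep all past information, including secant information for every component. Thus $\log_p\log(1/\epsilon)+O(1)$ iterations are necessary and sufficient for accuracy $\epsilon$. The same argument shows that the choice of both points and indices in GIN-R must be changed to reach this order. It also shows that $p$ remains optimal for $C^\infty$ functions in the limit $n\to\infty$.

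Section 2 presents the method and its global and local analysis. Section 3 contains the mean square result and the lower bounds. Section 4 compares numerical values of the orders and states the limits of the results. Two auxiliary lemmas are proved in the Appendix.

\subsection{Related work}

Superlinear convergence with growing samples is also proved in \cite{BBN,RM}. For fixed samples, Na, Derezi\'nski and Mahoney \cite{NDM} average past Hessian estimates and obtain contraction factors $O(\sqrt{\log k/k})$ with high probability. The method of \cite{JDM} reaches this rate sooner. Both papers allow more general stochastic Hessian oracles than ours. For finite sums, O'Leary-Roseberry and Bollapragada \cite{OB} obtain factors $O(1/k)$ by averaging with cyclic sampling. For generalized linear models, the Hessian learning scheme of \cite{IQR} has geometrically decaying factors near $x^*$. None of these bounds gives an order larger than one.

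A table of component Hessians is used in the incremental Newton method of Rodomanov and Kropotov \cite{RK} and in \cite{KMR}, and we borrow this device. The method of \cite{RK} needs no full gradients and is locally quadratic per pass through the data. This amounts to order $2^{D/N}<p$ per $D$ components. Evaluating a derivative at a predicted point goes back to King \cite{King} and Werner \cite{Werner}. Methods that recompute the whole Hessian periodically \cite{Sham,DCJ} use all $N$ components within one iteration, so they lie outside the class studied here.

The lower bounds in \cite{AS,TK,ZCLZ} concern the global complexity of second order methods for finite sums or with lazy Hessians. They do not determine the local order in our setting. The closest precedent for our lower bound is the maximal order theorem for scalar equations of Brent, Winograd and Wolfe \cite{BWW}. We use the classical idea of perturbations that vanish at all previous evaluation points, together with Gaussian conditioning as in average case complexity \cite{TWW}. To our knowledge, the order (\ref{root}) and its optimality are new.

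\section{Inexact subsampled Newton method with predicted points}

Throughout, $1\le D<N$, $m=\lceil N/D\rceil$, and $\|\cdot\|$ is the 2-norm. The left side of (\ref{root}) is continuous and strictly decreasing on $(1,\infty)$, and it is unbounded near $1$. At $2$ it is smaller than $1$, because $\lceil jN/D\rceil\ge j+1$, with strict inequality for large $j$. Hence $p\in(1,2)$ is well defined.

\medskip\noindent
{\bf Assumption A1.} Each $f_i$ is twice continuously differentiable, and $\lambda_1I\preceq\nabla^2f(x)\preceq\lambda_nI$ for all $x$, where $\lambda_1>0$.

\medskip\noindent
{\bf Assumption A2.} There are $L,\delta^*>0$ such that $\|\nabla^2f_i(x)-\nabla^2f_i(x^*)\|\le L\|x-x^*\|$ for all $i$ whenever $\|x-x^*\|\le\delta^*$.

\medskip
Assumption A2 is the one made in \cite{BKK}. There the bounds of A1 are required of every $f_i$.

The method stores symmetric matrices $H_1,\dots,H_N$, initially equal to $I$. Fix $0<\mu_1<\lambda_1$ and $\mu_n>\lambda_n$. An {\em IN step} at iteration $k$ is computed as follows. Let $B=\frac1N\sum_iH_i$ if this matrix has its spectrum in $[\mu_1,\mu_n]$, and let $B=\mu_nI$ otherwise. Run CG from zero on $Bs=-\nabla f(x^k)$ until
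\be\label{inexact}
\|Bs+\nabla f(x^k)\|\le\eta_k\|\nabla f(x^k)\| .
\ee
Under the assumptions of \cite{BKK} the spectral test can be omitted, since it never fails if also $\mu_1\le1\le\mu_n$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 2.1: $k$-th iteration of Method GIN-P}\\[4pt]
Given $x^k$, $c\in(0,1/2)$, $\bar\eta\in(0,1)$ and a sequence $\nu_k\ge0$ with $\nu_k\to0$.
\begin{description}
\item[Step 1.] Evaluate $\nabla f(x^k)$ and choose $\eta_k\in[0,\bar\eta]$.
\item[Step 2.] For $j=1,\dots,D$: compute an IN step $s$, take $i\equiv kD+j \pmod N$, and replace $H_i$ by $\nabla^2f_i(x^k+s)$.
\item[Step 3.] Compute an IN step $s^k$ and call its matrix $B_k$.
\item[Step 4.] Take the largest $\theta_k\in\{1,\frac12,\frac14,\dots\}$ with
$$f(x^k+\theta_ks^k)\le f(x^k)+c\,\theta_k\nabla f(x^k)^Ts^k+\nu_k$$
and set $x^{k+1}=x^k+\theta_ks^k$.
\end{description}}}
\end{center}

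The line search is the one that \cite{BKK} adapts from \cite{LF}. The adaptive forcing terms of \cite{BKK}, inspired by \cite{EW}, are $\eta_0=\bar\eta$ and
\be\label{eta}
\eta_{k+1}=\min\Big\{\bar\eta,\frac{|f(x^{k+1})-\varphi_k(s^k)|}{\|\nabla f(x^k)\|}\Big\},
\ee
where $\varphi_k(s)=f(x^k)+\nabla f(x^k)^Ts+\frac12s^TB_ks$. If an iterate equals $x^*$, we set all later points equal to $x^*$ and all later forcing terms equal to zero.

We refer to evaluations as {\em calls} and number them in time. Call $t=k(D+1)$ is the gradient call at $x^k$, and the next $D$ calls are the Hessian calls of iteration $k$. The point of call $t$ is denoted by $z_t$. Extend this pattern of gradient and Hessian calls to all $t\in\mathbb Z$. Let $g(t)$ be the last gradient call before $t$, and let $h(t)$ be the $N$th most recent Hessian call before $t$. Both functions are nondecreasing. Since $D<N\le mD$,
\be\label{gh}
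g(t)-m(D+1)<h(t)<g(t)<t .
\ee
Equation (\ref{root}) enters the upper and the lower bound through the next lemma, proved in the Appendix.

\begin{lem}\label{weights}
There is a positive nondecreasing sequence $\{a_t\}_{t\in\mathbb Z}$ such that $a_{k(D+1)}=p^k$ for all $k$ and $a_t=a_{g(t)}+a_{h(t)}$ for all $t$.
\end{lem}

By {\em the data} we mean $\lambda_1,\lambda_n,L,\delta^*,m$, the parameters $\mu_1,\mu_n,c,\bar\eta,\{\nu_k\}$, and an upper bound on $f(x^0)-f(x^*)$.

\subsection{Global convergence}

This step is standard and follows \cite[Section 2.1]{BKK}.

\begin{lem}\label{global}
Let A1 hold. There is a nonincreasing sequence $\varepsilon_k\to0$, depending only on the data, such that $\|x^k-x^*\|\le\varepsilon_k$ and $\|x^k+s-x^*\|\le\varepsilon_k$ for every IN step $s$ of iteration $k$.
\end{lem}

{\em Proof.} A CG iterate started from zero is orthogonal to its residual. Together with (\ref{inexact}) this gives
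\be\label{cg}
\begin{gathered}
-\nabla f(x^k)^Ts=s^TBs\ge\mu_1\|s\|^2,\\
\frac{1-\bar\eta}{\mu_n}\|\nabla f(x^k)\|\le\|s\|\le\frac1{\mu_1}\|\nabla f(x^k)\| .
\end{gathered}
\ee
By A1 and (\ref{cg}), every step length up to $2(1-c)\mu_1/\lambda_n$ passes the test in Step 4. Hence $\theta_k\ge(1-c)\mu_1/\lambda_n$. Using $\|\nabla f(x)\|^2\ge2\lambda_1(f(x)-f(x^*))$ we obtain
$$
f(x^{k+1})-f(x^*)\le\rho\,(f(x^k)-f(x^*))+\nu_k,
$$
with $\rho=1-2c(1-c)(1-\bar\eta)^2\lambda_1\mu_1^2/(\lambda_n\mu_n^2)\in(0,1)$. As $\nu_k\to0$, the quantity $f(x^k)-f(x^*)$ is bounded by a null sequence that depends only on the data. By strong convexity, so is $\|x^k-x^*\|$. Finally, $\|x^k+s-x^*\|\le(1+\lambda_n/\mu_1)\|x^k-x^*\|$ by (\ref{cg}). $\Box$

\subsection{Local convergence}

Put $e_t=\|z_t-x^*\|$ and $\bar e_t=\sup_{l\ge t}e_l$.

\begin{lem}\label{local}
Let A1 and A2 hold. There are $K\ge1$ and $k_1$, depending only on the data, such that for $k\ge k_1$ we have $\theta_k=1$ and
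\be\label{onestep}
e_t\le K(\bar e_{h(t)}+\eta_k)\,e_{g(t)}\qquad\mbox{whenever } g(t)=k(D+1).
\ee
If (\ref{eta}) is used, then also
\be\label{etabound}
\eta_{k+1}\le K\bar e_{h(t)}\,e_{g(t)}\qquad\mbox{for } t=(k+1)(D+1).
\ee
\end{lem}

{\em Proof.} Let $H^*=\nabla^2f(x^*)$ and $g(t)=k(D+1)$, with $k$ large. When the step leading to $z_t$ is computed, the stored matrices come from the last $N$ Hessian calls, the oldest of which is $h(t)$. By A2, (\ref{gh}) and Lemma \ref{global}, their average is within $L\bar e_{h(t)}\le L\varepsilon_{k-m}$ of $H^*$. So it passes the spectral test, and
\be\label{Berr}
\|B-H^*\|\le L\bar e_{h(t)}\le L\varepsilon_{k-m}.
\ee
For some $\xi$ between $x^k$ and $x^k+s^k$,
\be\label{taylor}
f(x^k+s^k)-\varphi_k(s^k)=\tfrac12(s^k)^T(\nabla^2f(\xi)-B_k)s^k .
\ee
The right side is at most $L\varepsilon_{k-m}\|s^k\|^2$. By (\ref{cg}), $\varphi_k(s^k)=f(x^k)+\frac12\nabla f(x^k)^Ts^k$. Therefore $\theta_k=1$ as soon as $L\varepsilon_{k-m}\le(\frac12-c)\mu_1$.

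Thus $z_t=x^k+s$ for an IN step $s$, and
\begin{align*}
B(z_t-x^*)={}&(B-H^*)(x^k-x^*)-\big[\nabla f(x^k)-H^*(x^k-x^*)\big]\\
&+\big[Bs+\nabla f(x^k)\big].
\end{align*}
It follows that $\mu_1e_t\le(L\bar e_{h(t)}+\frac L2e_{g(t)}+\lambda_n\eta_k)\,e_{g(t)}$. This gives (\ref{onestep}), since $e_{g(t)}\le\bar e_{h(t)}$.

For $t=(k+1)(D+1)$ the point $\xi$ lies between $x^k$ and $x^{k+1}$, so $\|\xi-x^*\|\le\bar e_{h(t)}$. Hence (\ref{taylor}) is at most $L\bar e_{h(t)}\|s^k\|^2$ in absolute value. By (\ref{cg}), $\eta_{k+1}\le L\lambda_n\mu_1^{-2}\bar e_{h(t)}e_{g(t)}$. $\Box$

\begin{teo}\label{upper}
Let A1 and A2 hold, and let $\{x^k\}$ be generated by GIN-P. There is $k_0$, depending only on the data, such that for all $k\ge k_0$:
\begin{itemize}
\item[a)] if $\eta_k$ is given by (\ref{eta}), then $\|x^k-x^*\|\le\exp(-p^{k-k_0})$ and
$$\|x^{k+1}-x^*\|\le\exp\big(-(p-1)p^{k-k_0}\big)\|x^k-x^*\| ;$$
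\item[b)] if $\eta_k=\bar\eta$, for any $\bar\eta\in(0,1)$, then
$$\|\nabla f(x^{k+1})\|\le(\bar\eta+2L\varepsilon_{k-m}/\mu_1)\|\nabla f(x^k)\| .$$
\end{itemize}
\end{teo}

{\em Proof.} a) Define the nonincreasing sequence
$$U_t=2K\max\Big\{\bar e_t,\ \sup_{k:\,k(D+1)\ge t}\eta_k\Big\}.$$
By Lemma \ref{global}, (\ref{gh}) and (\ref{etabound}), there is $k_0>k_1$, depending only on the data, such that $U_{h(t_0)}\le\exp(-1)$ for $t_0=k_0(D+1)$.

For $t\ge t_0$, the right sides of (\ref{onestep}) and (\ref{etabound}) are at most $U_{h(t)}e_{g(t)}$. Taking suprema and using the monotonicity of $g$, $h$ and $U$, we get
$$U_t\le U_{g(t)}U_{h(t)},\qquad t\ge t_0 .$$
We claim that $U_t\le\exp(-a_t/a_{t_0})$ for all $t\ge h(t_0)$. For $t\le t_0$ this holds because $a_t\le a_{t_0}$. For $t>t_0$ it follows by induction from Lemma \ref{weights}. The case $t=k(D+1)$ gives the first assertion. For $t=(k+1)(D+1)$ we have $e_t\le U_{h(t)}e_{g(t)}$ and $a_{h(t)}=p^{k+1}-p^k$, which gives the second.

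b) For $k\ge k_1$,
$$\nabla f(x^{k+1})=\big[\nabla f(x^k)+B_ks^k\big]+\int_0^1\big(\nabla^2f(x^k+\theta s^k)-B_k\big)s^k\,d\theta .$$
The claim follows from (\ref{inexact}), (\ref{cg}), (\ref{Berr}) and A2. $\Box$

\section{Mean square convergence and lower bounds}

The index $k_0$ is the same for all runs, so Theorem \ref{upper} can be squared and integrated.

\begin{cor}\label{ms}
Let A1 and A2 hold, and run GIN-P with (\ref{eta}). The numbering of the components and the point $x^0$ may be random, provided $f(x^0)$ has a deterministic upper bound. Then (\ref{new}) holds, and $E\|x^k-x^*\|^2\le\exp(-2p^{k-k_0})$ for $k\ge k_0$.
\end{cor}

We compare GIN-P with the following class. A {\em method with sample size $D$} makes calls $t=0,1,\dots$ in the pattern of Section 2.
\begin{itemize}
\item The gradient call at $x^k=z_{k(D+1)}$ returns $f_i(x^k)$ and $\nabla f_i(x^k)$ for all $i$.
\item A Hessian call returns $f_i(z_t)$, $\nabla f_i(z_t)$ and $\nabla^2f_i(z_t)$ for one index $i$.
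\item Each point and each index is an arbitrary Borel function of the previous answers and of a random seed.
\end{itemize}
Answers may be ignored, so smaller samples are included. GIN-P belongs to this class if the trial points of the line search are counted as iterates. Only boundedly many of them are rejected, so this does not affect its order.

\subsection{Random problems}

Let $\psi_1,\psi_2,\dots$ be $C^\infty$ functions supported in the closed unit ball, and let $d_l\ge1$ be weights with the following properties.

\medskip\noindent
{\bf Assumption B1.} For every $\epsilon>0$, $\sum_l\exp(-\epsilon d_l^2)<\infty$. For every multi-index $\alpha$ with $|\alpha|\le3$, the series $\sum_ld_l|\partial^\alpha\psi_l|$ converges uniformly.

\medskip
Take independent standard normal variables $\omega=(\omega_{il})$, independent of the seed, and set
\be\label{random}
f_i(x)=\tfrac12\|x\|^2+\sum_l\omega_{il}\psi_l(x).
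\ee
Let $\Lambda=\sup_{i,l}|\omega_{il}|/d_l$. By B1, the probabilities $P(|\omega_{il}|>\epsilon d_l)$ are summable for every $\epsilon>0$. Hence $\Lambda<\infty$ almost surely (a.s.), and $P(\Lambda\le\epsilon)>0$ by independence. The series in (\ref{random}) then converges in $C^3$, with norm $O(\Lambda)$. Consequently the following event has positive probability:
$$
\Omega_0=\Big\{\tfrac12I\preceq\nabla^2f_i\preceq2I,\ \ \nabla^2f_i\mbox{ is 1-Lipschitz},\ \ \|\nabla f_i(0)\|\le\tfrac18\ \mbox{ for all }i\Big\}.
$$
Problems in $\Omega_0$ satisfy A1, A2 and their stronger versions in \cite{BKK}, and they have $\|x^*\|\le1/4$.

A method can learn curvature along the directions between its recent points. For this reason we bound the distance from $x^*$ to a whole hyperplane through those points. For each $t\ge0$ let $u_t$ be a unit vector, to be specified later, that is a Borel function of $z_0,\dots,z_t$. Put
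$$
\ell_t(x)=u_t^T(x-z_t),\qquad \Pi_t=\{\ell_t=0\},\qquad \delta_t=|\ell_t(x^*)|\le\|z_t-x^*\| ,
$$
and
$$\beta_t=\max\Big\{1,\ \max_{0\le l\le t}\ln(1/\delta_l)\Big\}.$$
Let $y_t$ minimize $f$ on $\Pi_t$ if the restriction of $f$ to $\Pi_t$ is $\frac12$-strongly convex, and let $y_t=z_t$ otherwise. On $\Omega_0$, comparison with the projection of $x^*$ onto $\Pi_t$ gives $\frac14\|y_t-x^*\|^2\le f(y_t)-f(x^*)\le\delta_t^2$. Therefore
\be\label{yt}
\|y_t-x^*\|\le2\delta_t,\qquad\|\nabla f(y_t)\|\le4\delta_t .
\ee

We need a standard fact about adaptive linear observations, see \cite{TWW}. A proof is given in the Appendix.

\begin{lem}\label{gauss}
Suppose that $\langle v_1,\omega\rangle,\langle v_2,\omega\rangle,\dots$ are observed, where each square summable vector $v_j$ is a Borel function of the preceding observations. Let $Q$ be the orthogonal projector onto $\{v_1,v_2,\dots\}^\perp$. If the square summable vector $v$ is a Borel function of all the observations, then, given them, $\langle v,\omega\rangle$ is normal with variance $\|Qv\|^2$.
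\end{lem}

For a finite combination $\psi=\sum_lc_l\psi_l$, let $|\psi|_*$ be the infimum of $(\sum_lc_l^2)^{1/2}$ over all its finite representations. We call $\psi$ {\em invisible before $t$} if, for some $i$, adding $\psi$ to $f_i$ changes none of the answers to calls $0,\dots,t-1$.

\begin{lem}\label{key}
Let B1 hold and fix a method. Almost surely on $\Omega_0$ there is $\kappa>0$ with the following property. For every $t\ge0$ and every smooth $w$ such that $\ell_tw$ is a finite combination of the $\psi_l$ and is invisible before $t$,
$$\delta_t\,|\ell_tw|_*\ge\frac{\kappa}{(t+1)^2}\,|w(y_t)| .$$
\end{lem}

{\em Proof.} Fix the seed and $t$. Up to known constants, the answers to calls $0,\dots,t-1$ are adaptive linear observations of $\omega$, and they determine $\Pi_t$. Add to them the values of $f$ at the projections of $\mathbb Q^n$ onto $\Pi_t$. These observations together determine $y_t$.

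Up to a known constant, $X_t=u_t^T\nabla f(y_t)$ equals $\langle v^t,\omega\rangle$, where $v^t_{il}=u_t^T\nabla\psi_l(y_t)/N$. By Lemma \ref{gauss}, $X_t$ is conditionally normal with standard deviation $\sigma_t=\|Qv^t\|$. Hence, for $\kappa'>0$,
$$P\big(|X_t|<\kappa'\sigma_t/(t+1)^2\big)\le\kappa'/(t+1)^2 .$$
Sum over $t$ and let $\kappa'\to0$. It follows that a.s. there is $\kappa'>0$ with $|X_t|\ge\kappa'\sigma_t/(t+1)^2$ for all $t$.

The rest of the argument is pathwise, so $w$ may depend on $\omega$. Let $v$ be a finite coefficient vector of $\ell_tw$, placed in the coordinates of a component $i$ for which $\ell_tw$ is invisible. Since $\ell_tw$ also vanishes on $\Pi_t$, the vector $v$ is orthogonal to all the observed functionals. So $Qv=v$ and
$$\sigma_t\|v\|\ge|\langle v^t,v\rangle|=\frac1N|u_t^T\nabla(\ell_tw)(y_t)|=\frac1N|w(y_t)| .$$
By (\ref{yt}), $|X_t|\le4\delta_t$. The claim follows with $\kappa=\kappa'/(4N)$. $\Box$

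\subsection{Optimality of the order}

Fix a $C^\infty$ function $\chi$ with $\chi(\xi)=1$ for $\|\xi\|\le1/2$ and $\chi(\xi)=0$ for $\|\xi\|\ge1$. For $j\ge2$ let $r_j=2^{-j}$, and let $Z_j$ be a maximal $r_j/8$-separated subset of the ball $\{\|x\|\le1/2\}$. Every point of this ball is within $r_j/8$ of $Z_j$. We use the family
\be\label{family}
\psi_{j,\zeta,\alpha}(x)=j^{-3}r_j^3\,\chi(\xi)\,\xi^\alpha,\qquad \xi=\frac{x-\zeta}{r_j},\quad\zeta\in Z_j,\quad|\alpha|\le2,
\ee
ordered by level $j$, with weight $j$. Level $j$ contains $O(2^{jn})$ functions. Their supports have bounded overlap, and their derivatives up to order three are $O(j^{-3})$. So B1 holds.

Let $t\ge1$. We call an integer $h\ge0$ {\em admissible for $t$} if
$$g(t)-(n-1)(D+1)\le h\le g(t)$$
and, for some component, all of its Hessian calls before $t$ were made at points of $\{z_0,\dots,z_h\}$. Since $D<N$, the choice $h=g(t)$ is always admissible.

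\begin{lem}\label{rec}
Fix a method and use the family (\ref{family}). Almost surely on $\Omega_0$ there is a nondecreasing sequence of finite positive numbers $b_t\ge\ln(1/\|z_t-x^*\|)$ such that
\be\label{brec}
b_t\le b_{g(t)}+b_h
\ee
for all $t\ge4n(D+1)$ and all $h$ admissible for $t$.
\end{lem}

{\em Proof.} Any $n$ points lie on a hyperplane. Choose $u_t$, by the Gram--Schmidt process, so that $\Pi_t$ contains $z_t$ and the last $n-1$ iterates before call $t$, or all of them if there are fewer. Below, $C$ denotes finite constants that may depend on the run, but not on $t$ or $h$.

First, $\delta_0>0$. Otherwise $y_0=x^*$, and Lemma \ref{key} fails for $w=\chi((x-\zeta)/r_2)$ with $\zeta\in Z_2$ nearest to $x^*$.

Now let $t\ge1$, write $g=g(t)$, let $h$ be admissible, and suppose that $\beta_g<\infty$. Choose $j$ and $\zeta\in Z_j$ with
$$\tfrac14e^{-\beta_h}<r_j\le\tfrac12e^{-\beta_h},\qquad\|\zeta-x^*\|\le r_j/8 .$$
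Then $2\le j\le4\beta_h$. Put $w(x)=\ell_g(x)\,\chi((x-\zeta)/r_j)$.

We check that $\ell_tw$ is invisible before $t$. The points $z_0,\dots,z_h$ are at distance at least $e^{-\beta_h}\ge2r_j$ from $x^*$, so $\ell_tw$ vanishes near each of them. There are at most $n-1$ gradient calls strictly between $h$ and $t$. Both $\ell_t$ and $\ell_g$ vanish at their points, and hence so do $\ell_tw$ and its gradient. Thus $\ell_tw$ can be added to the component in the definition of admissibility without changing any answer.

Suppose that $\delta_t<e^{-\beta_g}/32$. As $\beta_h\le\beta_g$, we have $\delta_t\le r_j/8$, and (\ref{yt}) gives $\|y_t-x^*\|\le\min\{r_j/4,\delta_g/2\}$. So the cutoff equals $1$ at $y_t$, and $|w(y_t)|\ge\delta_g/2$. As polynomials in $\xi=(x-\zeta)/r_j$, the functions $\ell_t$ and $\ell_g$ have coefficients bounded by $r_j$ and $r_j+\delta_g$, respectively. Therefore
$$|\ell_tw|_*\le Cj^3r_j^{-2}(r_j+\delta_g).$$
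Since $r_j\delta_g/(r_j+\delta_g)\ge\frac12\min\{r_j,\delta_g\}\ge e^{-\beta_g}/8$, Lemma \ref{key} yields
$$\delta_t\ge\frac{e^{-\beta_g-\beta_h}}{C(t+1)^2\beta_h^3}.$$
With $C\ge32$, this also holds if $\delta_t\ge e^{-\beta_g}/32$. The same $h$ is admissible for every call in $(g,t]$, so
\be\label{betarec}
\beta_t\le\beta_g+\beta_h+3\ln\beta_h+2\ln(t+1)+C .
\ee

Taking $h=g$ in (\ref{betarec}) shows by induction that every $\beta_t$ is finite and that $\beta_t\le5\beta_{t-1}+Ct$. Hence $\ln\beta_t=O(t)$. So there is $C_1>0$ with $\beta_t\le\beta_g+\beta_h+C_1t$ for all $t\ge1$ and all admissible $h$. Set $b_t=\beta_t+2C_1t$. For $t\ge4n(D+1)$ we have $g\ge h\ge t-n(D+1)\ge3t/4$, and so
$$b_t\le\beta_g+\beta_h+3C_1t\le b_g+b_h .\qquad\Box$$

\begin{teo}\label{lower}
Let $n>\lceil N/D\rceil$, and take any method with sample size $D$. There are functions $f_1,\dots,f_N$, with $\frac12I\preceq\nabla^2f_i\preceq2I$ and 1-Lipschitz Hessians, for which
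$$\sup_k\ p^{-k}\ln\frac1{\|x^k-x^*\|}<\infty\quad\mbox{a.s.}$$
and, for some constant $C$,
$$E\|x^k-x^*\|^2\ge\exp(-Cp^k)\qquad\mbox{for all }k\ge0 .$$
Almost every problem in $\Omega_0$, with the family (\ref{family}), has these properties.
\end{teo}

{\em Proof.} Let $t\ge4n(D+1)$. Only $N-1$ Hessian calls lie strictly between $h(t)$ and $t$, so they miss some component. By (\ref{gh}) and $m\le n-1$, the index $h(t)$ is therefore admissible for $t$. Choose $C_2$ with $b_t\le C_2a_t$ for $0\le t<4n(D+1)$. By (\ref{brec}) and Lemma \ref{weights}, induction gives $b_t\le C_2a_t$ for all $t\ge0$. In particular, $\ln(1/\|x^k-x^*\|)\le C_2p^k$.

By Fubini's theorem, for almost every $\omega\in\Omega_0$ the supremum in the statement is finite for almost every seed. Fix such an $\omega$, and let $C_3$ bound the supremum with probability at least $1/2$. Then $E\|x^k-x^*\|^2\ge\frac12\exp(-2C_3p^k)$ for all $k$. $\Box$

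\medskip
Corollary \ref{ms} and Theorem \ref{lower} agree up to the constant in the exponent.

\subsection{Hessians at the iterates and uniform sampling}

GIN-R evaluates its Hessians at the current iterate and draws their indices uniformly. Each of these choices limits the order, however the information is used. Write
$${\rm ord}\{x^k\}=\limsup_{k\to\infty}\ \big(\max\{1,\ln(1/\|x^k-x^*\|)\}\big)^{1/k}.$$
Let $p_m>1$ be the root of $q^{-1}+q^{-m}=1$, an equation familiar from the multivariate secant method \cite{OR}. It keeps only the first term of the series in (\ref{root}), so $p_m<p$.

\begin{teo}\label{restricted}
Take a method with sample size $D$ and the family (\ref{family}). For almost every problem in $\Omega_0$ the following statements hold a.s.
\begin{itemize}
\item[a)] If $n\ge m$ and all Hessian calls of iteration $k$ are made at $x^k$, then ${\rm ord}\{x^k\}\le p_m$.
\item[b)] If the index sets of the iterations are independent uniform $D$-subsets of $\{1,\dots,N\}$, drawn from the seed, then for every integer $1\le M\le n$,
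$${\rm ord}\{x^k\}\le(M+1)^{1/M}\,2^{1/\mu},\qquad\mu=N(1-D/N)^M .$$
\end{itemize}
\end{teo}

{\em Proof.} Put $\bar b_k=b_{k(D+1)}$, and let $t=(k+1)(D+1)$ with $k$ large.

a) Iterations $k-m+2,\dots,k$ contain $(m-1)D<N$ Hessian calls. All earlier Hessian calls were made at $x^0,\dots,x^{k-m+1}$. So $h=(k-m+1)(D+1)$ is admissible for $t$, and $\bar b_{k+1}\le\bar b_k+\bar b_{k-m+1}$. By induction, $\bar b_k=O(p_m^k)$.

b) Split the iterations into blocks $lM\le k<(l+1)M$. If block $l$ misses some component, then $h=lM(D+1)$ is admissible throughout the block, and $\bar b_{(l+1)M}\le(M+1)\bar b_{lM}$. In every case, the choice $h=g(t)$ gives $\bar b_{(l+1)M}\le2^M\bar b_{lM}$.

The number of components missed by a block has mean $\mu$. Its variance is at most $\mu$, because one sample misses two given components with probability
$$\frac{(N-D)(N-D-1)}{N(N-1)}\le(1-D/N)^2 .$$
By Chebyshev's inequality, a block misses no component with probability at most $1/\mu$. The blocks are independent and $\bar b_k$ is nondecreasing. The strong law of large numbers therefore gives
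$$\limsup_{k\to\infty}\frac{\ln\bar b_k}k\le\frac{\ln(M+1)}M+\frac{\ln2}\mu .\qquad\Box$$

For a fixed fraction $D/N<1$, part b) shows that the best order under uniform sampling tends to $1$ as $n,N\to\infty$. The order $p$ of GIN-P depends on $D/N$ only.

\subsection{Strengthening the smoothness}

The problems of Theorem \ref{lower} are of class $C^3$. On smoother problems a method could try to interpolate higher derivatives from its history. The gain from this vanishes as the dimension grows.

\begin{teo}\label{smooth}
For every $q>p$ there is $n_0=n_0(N,D,q)$ with the following property. If $n\ge n_0$, then for every method with sample size $D$ there are $C^\infty$ functions $f_i$, analytic near $x^*$, with $\frac12I\preceq\nabla^2f_i\preceq2I$ and 1-Lipschitz Hessians, for which both bounds of Theorem \ref{lower} hold with $q$ in place of $p$.
\end{teo}

{\em Proof.} Let $\gamma=(q/p)^{1/(D+1)}>1$, and choose $n_0\ge D+1$ such that
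$$\rho:=\gamma^{-1}+3/(\gamma^{n_0}-1)<1 .$$
Use the family $\psi_\alpha(x)=e^{-|\alpha|^2}\chi(x)x^\alpha$ over all multi-indices, with weights $1+|\alpha|$. It satisfies B1 for derivatives of every order. The functions (\ref{random}) are thus a.s. of class $C^\infty$, and they are given by convergent power series for $\|x\|<1/2$.

A call outside the unit ball reveals nothing about $\omega$. Neither does a call at its projection onto the ball, which on $\Omega_0$ is no farther from $x^*$. So we may assume $\|z_t\|\le1$. Choose $\Pi_t$ to contain all $z_l$ with $t-n<l\le t$ and $l\ge0$. For $t<0$ put $\ell_t\equiv1$ and $\beta_t=1$. For $t\ge0$ write $g=g(t)$ and $h=h(t)$, and let
$$w=\chi\,\ell_g\,\ell_h\prod_{1\le j\le t/n}\ell_{t-jn}^3 .$$
Let $i$ be a component missed by the $N-1$ Hessian calls strictly between $h$ and $t$. Consider a call $l$ with $0\le l<t$.
\begin{itemize}
\item If $l\le t-n$, then one of the cubed factors vanishes at $z_l$.
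\item If $t-n<l\le h$, then $\ell_t$, $\ell_g$ and $\ell_h$ all vanish at $z_l$.
\item Otherwise $l$ is a Hessian call for a component other than $i$, or a gradient call at which $\ell_t$ and $\ell_g$ vanish.
\end{itemize}
In the first two cases $\ell_tw$ vanishes at $z_l$ together with its gradient and Hessian. So in all cases adding $\ell_tw$ to $f_i$ leaves the answer unchanged, and $\ell_tw$ is invisible before $t$.

The function $\ell_tw$ is $\chi$ times a product of at most $3(t+1)$ affine functions with coefficients bounded by $1$. Hence $|\ell_tw|_*\le\exp(C(t+1)^2)$. If $\delta_t<e^{-\beta_g}/4$, then (\ref{yt}) gives $\chi(y_t)=1$ and $|\ell_l(y_t)|\ge e^{-\beta_l}/2$ for all $l\le g$. This covers all affine factors of $w$, because $n\ge D+1$. By Lemma \ref{key},
$$\ln(1/\delta_t)\le\beta_g+\beta_h+3\sum_{1\le j\le t/n}\beta_{t-jn}+C(t+1)^2 .$$
This also holds if $\delta_t\ge e^{-\beta_g}/4$. The right side is nondecreasing in $t$, so it bounds $\beta_t$ as well.

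Put $A_t=\gamma^ta_t$. By Lemma \ref{weights}, $A_g+A_h+3\sum_{j\ge1}A_{t-jn}\le\rho A_t$. Choose $C'$ such that $C'A_{h(0)}\ge1$ and $(1-\rho)C'A_t\ge C(t+1)^2$ for all $t\ge0$. By induction, $\beta_t\le C'A_t$ for all $t\ge h(0)$. Since $A_{k(D+1)}=q^k$, the proof ends as for Theorem \ref{lower}. $\Box$

\section{Numerical values of the orders}

The table compares $p$ with the order $2^{D/N}$ of the incremental method \cite{RK} and with the limit $p_m$ for Hessians taken at the iterates. The entries are computed from the formulas above, and no experiments are reported.

\begin{center}
\begin{tabular}{l|cccc}
$D/N$ & 0.1 & 0.3 & 0.5 & 0.9\\ \hline
$2^{D/N}$ & 1.07 & 1.23 & 1.41 & 1.87\\
$p_m$ & 1.18 & 1.38 & 1.62 & 1.62\\
$p$ (optimal) & 1.21 & 1.46 & 1.80 & 1.9995
\end{tabular}
\end{center}

One test setting in \cite{BKK} has $N=5000$, $n=112$ and $D=0.3N$. For these sizes, Theorem \ref{restricted} b) with $M=14$ shows that uniform sampling cannot guarantee an order above $1.24$, whereas GIN-P guarantees $1.46$.

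The price of GIN-P is storage and linear algebra. If $N/D=N'/D'$ in lowest terms, the components can be merged into $N'$ equal groups without changing $p$. The method then stores $N'$ matrices and solves $D'+1$ systems per iteration. For $D=0.3N$ this means ten matrices and four systems.

Optimality here refers to evaluations, under a bound on the sample size at every iteration. It does not cover arithmetic cost or bounds on the average sample size. Some condition on $n$ is needed in Theorem \ref{lower}, since $n$ gradient differences can replace a Hessian. We have not determined the optimal order for $n\le\lceil N/D\rceil$.

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{weights}.}
For $l\in\mathbb Z$ let $S_l=\sum_{i\ge0}p^{\lfloor(l-iN)/D\rfloor}$. This sequence is positive and nondecreasing. By its definition and by (\ref{root}),
$$
S_l=p^{\lfloor l/D\rfloor}+S_{l-N},\qquad
S_{(k+1)D-N}=p^{k+1}\sum_{i\ge1}p^{-\lceil iN/D\rceil}=p^{k+1}-p^k .
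$$
Number the Hessian calls consecutively, so that call $k(D+1)+j$ with $1\le j\le D$ has number $kD+j-1$. Put $a_t=S_l$ at the Hessian call with number $l$, and put $a_{k(D+1)}=p^k$.

Let $t=k(D+1)+j$ with $1\le j\le D+1$. Then $g(t)=k(D+1)$, and $h(t)$ is the Hessian call with number $kD+j-1-N$. The first identity for $j\le D$ and the second for $j=D+1$ give
$$a_t=p^k+S_{kD+j-1-N}=a_{g(t)}+a_{h(t)} .$$
The middle expression exceeds $p^k$ and is nondecreasing in $j$. Hence $\{a_t\}$ is nondecreasing. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{gauss}.}
Let ${\cal F}_j$ be generated by the first $j$ observations, and let $Q_j$ project onto $\{v_1,\dots,v_j\}^\perp$, with $Q_0=I$. We claim that, given ${\cal F}_j$, the sequence $\omega$ is Gaussian with covariance $Q_j$. Suppose this holds for $j$. Given ${\cal F}_j$, the vector $v_{j+1}$ is fixed; put $\tilde v=Q_jv_{j+1}$. If $\tilde v=0$, the next observation is already determined. Otherwise, conditioning on it gives a Gaussian law with covariance $Q_j-\tilde v\tilde v^T/\|\tilde v\|^2=Q_{j+1}$. This proves the claim.

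For every finitely supported $\xi$ we therefore have
$$E\big(e^{{\rm i}\langle\xi,\omega\rangle}\mid{\cal F}_j\big)=\exp\Big({\rm i}\,E(\langle\xi,\omega\rangle\mid{\cal F}_j)-\tfrac12\|Q_j\xi\|^2\Big).$$
Let $j\to\infty$, for all such $\xi$ with rational entries. Martingale convergence and $Q_j\xi\to Q\xi$ show that, given all the observations, $\omega$ is Gaussian with covariance $Q$. Under this conditional law $v$ is fixed. The variable $\langle v,\omega\rangle$ is the limit of its partial sums, which are normal with variances tending to $\|Qv\|^2$. In our applications all these series converge absolutely when $\Lambda<\infty$. $\Box$

\end{document}
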